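# The Exact Statistical Price of Strategyproof Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression models are often fitted to labels reported by agents who want accurate predictions for themselves. Strategyproof mechanisms make honest reporting optimal, and their best worst-case approximation ratios are now known. Their best statistical accuracy has remained open. We determine it, including the constant, for designs with small leverage. Consider $d$ parameters and noise with density $p$ and mass $\tau$ below zero. We prove that every mechanism that is strategyproof in expectation has prediction risk at least $(1-o(1))\,d\,\tau(1-\tau)/p(0)^2$. We then prove that quantile regression is group strategyproof and attains this bound on well-spread designs, including Gaussian designs with any $d=o(n)$. Under Gaussian noise, truthfulness therefore costs exactly a factor $\pi/2$, and randomization does not reduce it. If $K$ models may be published, each serving one fold of the agents, the exact factor becomes $K/(K-1+2/\pi)$.

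## 1 Introduction

Training labels are often supplied by the people whom a model will serve. A store manager who reports demand wants the fitted demand for her store to be accurate, and under least squares she gains by exaggerating [8]. *Strategyproof* mechanisms remove this incentive without payments. Examples include least absolute deviations [8] and resistant hyperplanes [6].

Huang et al. [12] recently settled how well such mechanisms approximate the smallest residual sum of squares. With $d$ parameters, the optimal ratio is $d+1$ for deterministic mechanisms. It drops to $2-1/(\lceil d/2\rceil+1)$ for randomized mechanisms when agents minimize their expected absolute error. However, with $n$ noisy labels, any fixed ratio above one permits a squared estimation error of order $n$, while least squares has error of order $d$.

Chen, Podimata, Procaccia and Shah [6] raised the question of efficiency when the data are random. They also asked for a strategyproof version of quantile regression. For one location parameter, Caragiannis, Procaccia and Shah [5] studied deterministic truthful estimators through Moulin's characterization by generalized medians [20]. That route does not extend to our setting. An agent may have arbitrary influence on other agents' predictions, and a lottery can act as a fine for exaggerating.

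We answer both questions without characterizing the mechanisms. Let $\mathcal I$ be the Fisher information of the noise, and let $\mathcal I_0\le\mathcal I$ be the information in its sign. We establish:

1. A mechanism whose outputs lie in a $D$-dimensional space of small leverage can use at most $\mathcal I-(d/D)(\mathcal I-\mathcal I_0)$ units of information per label (Prop. 2).
2. Quantile regression is group strategyproof (Prop. 3) and attains this bound when $D=d$ (Prop. 4).
3. A cross-fitted version attains the bound when $K$ models are published (Prop. 5). This gives the exact minimax risk for every fixed $K$ (Cor. 1).

Two consequences stand out. The large worst-case advantage of randomization found in [12] disappears at the level of statistical risk. Also, the loss comes from the requirement that all agents share one model, and a few models recover most of it.

## 2 Background: Strategyproof Regression

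There are $n$ agents. Their features form a public matrix $X\in\mathbb R^{n\times d}$ of rank $d$, with column space $V$. Agent $i$ reports a label $y_i$. A *mechanism* maps $y\in\mathbb R^n$ to a possibly random vector of predictions $f(y)$ in a fixed linear space $W\supseteq V$ of dimension $D$. The standard model [6, 12] has $W=V$. We write $P$ and $Q$ for the orthogonal projections onto $V$ and $W$, and $h=\max_iQ_{ii}$ for the largest leverage.

A mechanism is *strategyproof in expectation* if
$$\mathbb E|f_i(y)-y_i|\le \mathbb E|f_i(y_i',y_{-i})-y_i|\qquad\text{for all }i,\ y,\ y_i'. \tag{1}$$
This class contains all deterministic strategyproof mechanisms and all lotteries over them. A deterministic mechanism is *group strategyproof* if no coalition can misreport so that one member's absolute error decreases and no member's error increases.

The labels are $y=\mu+\varepsilon$, where $\mu\in V$ is unknown. We write $\Delta=f(y)-\mu$ and define the risk
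$$R(f)=\sup_{\mu\in V}\mathbb E\|\Delta\|^2 .$$
The $\varepsilon_i$ are i.i.d. with an absolutely continuous density $p$ and score $s=-p'/p$. We assume
$$\mathcal I=\mathbb E s(\varepsilon_1)^2<\infty,\qquad p_0=p(0)>0,\qquad \mathbb E\varepsilon_1^4<\infty .$$
Then $p'$ is integrable, so $p$ is bounded and vanishes at infinity. The noise need not be symmetric or centered. We set
$$\tau=\mathbb P(\varepsilon_1\le0),\qquad \psi(t)=\tau-\mathbf 1\{t\le 0\},\qquad \mathcal I_0=\frac{p_0^2}{\tau(1-\tau)} .$$

Scalar functions act on vectors coordinatewise. Limits are taken along sequences of designs, with $p$ fixed and $d$ free to grow. Constants $c,C$ do not depend on the design. We use four standard inequalities.

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, $T\subseteq\mathbb R^n$ and $b:T\to\mathbb R$.*

1. *For probability laws $\mathbb P_1,\mathbb P_0$ and $\mathbb P_1$-integrable $F$, we have $\mathbb E_1F\le \mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\mathbb E_0e^F$.*
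2. *If each $w(\varepsilon_1,z)$ is integrable and $\Phi$ is convex and nondecreasing, then for either sign*
$$\mathbb E\,\Phi\Big(\sup_{v\in T}\Big\{\pm\sum_i\big(w(\varepsilon_i,v_i)-\mathbb Ew(\varepsilon_i,v_i)\big)-b(v)\Big\}\Big)\le \mathbb E\,\Phi\Big(\sup_{v\in T}\Big\{2\sum_i\sigma_iw(\varepsilon_i,v_i)-b(v)\Big\}\Big).$$
3. *If $g_i$ is $\ell_i$-Lipschitz, then $\mathbb E\sup_{v\in T}\{\sum_i\sigma_ig_i(v_i)-b(v)\}\le\mathbb E\sup_{v\in T}\{\sum_i\sigma_i\ell_iv_i-b(v)\}$.*
4. *If $T$ is bounded and $Z=\sup_{v\in T}\langle\sigma,v\rangle$, then $\mathbb P(Z\ge\mathbb EZ+u)\le\exp(-u^2/(8\sup_{v\in T}\|v\|^2))$ for $u>0$.*

*Proof.* These are the variational formula for relative entropy, symmetrization, contraction and Rademacher concentration. See [3, 16], and [19] for this form of part 3. ∎

## 3 Theoretical Analysis

We split the score into a part that depends only on the sign of the noise and a remainder:
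$$s=\frac{p_0}{\tau(1-\tau)}\,\psi+\varphi .$$
Since $\int_0^\infty sp=p_0=-\int_{-\infty}^0sp$, the function $\varphi$ has mean zero on each half-line. Hence
$$\mathbb E\varphi(\varepsilon_1)^2=\mathbb E\,s(\varepsilon_1)\varphi(\varepsilon_1)=\mathcal I-\mathcal I_0 .$$

Our plan is to show that a truthful mechanism is nearly uncorrelated with $\varphi(\varepsilon)$. The difficulty is that a mechanism may use rare large errors to deter exaggeration. The next lemma limits how well such errors can be aimed at individual agents. Its proof uses Gaussian smoothing and a change of measure, as in PAC-Bayesian and information-theoretic bounds [1, 21].

**Lemma 2.** *Suppose $G(t,z)$ is $B$-Lipschitz in $z$, vanishes for $|z|\le\delta$ where $\delta>0$, and satisfies $\mathbb EG(\varepsilon_1,z)=0$ for every $z$. Let $v\in W$ be any square-integrable random vector, with arbitrary dependence on $\varepsilon$. Then*
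$$\Big|\mathbb E\sum_iG(\varepsilon_i,v_i)\Big|\le C_{B,\delta}\,h^{1/4}\big(\mathbb E\|v\|^2+D\big).$$

*Proof.* Put $\omega=h^{-1/4}$. Draw $u\sim N(0,\omega^2Q)$ independently of $(\varepsilon,v)$, and let $v'=v+u$. Since $Q_{ii}\le h$,
$$\mathbb E|u_i|\le h^{1/4},\qquad \mathbb Eu_i^4\le3Q_{ii},\qquad \mathbb E|u_i|^5\le7h^{1/4}Q_{ii}.$$
Both $G(\varepsilon_i,v_i)$ and $G(\varepsilon_i,v_i')$ vanish unless $|v_i|>\delta/2$ or $|u_i|>\delta/2$. Therefore
$$|G(\varepsilon_i,v_i')-G(\varepsilon_i,v_i)|\le B|u_i|\Big(\frac{4v_i^2}{\delta^2}+\frac{16u_i^4}{\delta^4}\Big).$$
As $\sum_iQ_{ii}=D$, replacing $v$ by $v'$ changes the expected sum by at most $C_{B,\delta}h^{1/4}(\mathbb E\|v\|^2+D)$.

Let $\mathbb P_1$ be the law of $(\varepsilon,v')$, and let $\mathbb P_0$ be the product law of $(\varepsilon,u)$. Given $\varepsilon$, the vector $v'$ is a mixture of Gaussians on $W$ with means $v$. Convexity of relative entropy gives
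$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{\mathbb E\|v\|^2}{2\omega^2}.$$
For fixed $z\in W$, the variables $G(\varepsilon_i,z_i)$ are independent, centered, and bounded by $B|z_i|\mathbf 1\{|z_i|>\delta\}$. By Hoeffding's lemma, $\mathbb E_0e^F\le1$ for
$$F(\varepsilon,z)=\frac1\omega\sum_iG(\varepsilon_i,z_i)-\frac{B^2}{2\omega^2}\sum_iz_i^2\mathbf 1\{|z_i|>\delta\}.$$
Comparing $|u_i|$ with $|v_i|$ shows that $(v_i')^2\mathbf 1\{|v_i'|>\delta\}\le4v_i^2+16u_i^4/\delta^2$. Lemma 1(1) now yields
$$\mathbb E\sum_iG(\varepsilon_i,v_i')\le\frac{B^2}{2\omega}\Big(4\mathbb E\|v\|^2+\frac{48D}{\delta^2}\Big)+\frac{\mathbb E\|v\|^2}{2\omega}.$$
Apply the same argument to $-G$. ∎

Next, we average the incentive constraints over well-chosen pairs of true and reported labels, in the spirit of duality arguments in mechanism design [4].

**Proposition 1.** *There is a function $\eta$, depending only on $p$, with $\eta(h)\to0$ as $h\to0$, such that the following holds. For every mechanism of finite risk satisfying (1) and every $\mu\in V$,*
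$$\big|\mathbb E\langle\Delta,\varphi(\varepsilon)\rangle\big|\le\eta(h)\big(\mathbb E\|\Delta\|^2+D\big).$$

*Proof.* Fix $\mu$ and $i$. Let $\nu_t$ be the law of $\Delta_i$ when agent $i$ reports $\mu_i+t$ and the others report truthfully. Averaging (1) over $\varepsilon_{-i}$ gives
$$\int|z-t|\,\nu_t(dz)\le\int|z-t|\,\nu_{t'}(dz)\qquad\text{for all }t,t'. \tag{2}$$

Let $\chi$ be bounded and supported in a compact interval $[\delta,M]\subset(0,\infty)$, with $\mathbb E\chi(\varepsilon_1)=0$. Write $\chi=\chi_+-\chi_-$ and $m=\mathbb E\chi_+(\varepsilon_1)=\mathbb E\chi_-(\varepsilon_1)$. We may assume $m>0$. In (2), draw $t$ from the density $\chi_-p/m$ and, independently, $t'$ from $\chi_+p/m$. Substitute $|z-t|=t-z+2(z-t)_+$, cancel the term $t$, and multiply by $m$. We obtain
$$\mathbb E\,\chi(\varepsilon_i)\Delta_i\le\mathbb E\,G(\varepsilon_i,\Delta_i),$$
where
$$G(t,z)=\frac{2\chi_+(t)}m\int(z-x)_+\chi_-(x)p(x)\,dx-2\chi_-(t)(z-t)_+ .$$
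This function is $2\|\chi\|_\infty$-Lipschitz in $z$ and vanishes for $|z|\le\delta$. Its two terms have the same mean when $t\sim p$. Lemma 2, used for $\chi$ and for $-\chi$, gives
$$|\mathbb E\langle\Delta,\chi(\varepsilon)\rangle|\le C_\chi h^{1/4}(\mathbb E\|\Delta\|^2+D). \tag{3}$$
For $\chi$ supported in $[-M,-\delta]$, the same proof works with $|z-t|=z-t+2(t-z)_+$. Thus (3) also holds for a sum of one function of each kind.

Such sums approximate $\varphi$ in $L^2(p)$. Indeed, on each half-line we truncate the values and the support of $\varphi$, then restore mean zero with a vanishing multiple of a fixed indicator. Because $\Delta\in W$ and $\varphi-\chi$ is centered,
$$|\mathbb E\langle\Delta,(\varphi-\chi)(\varepsilon)\rangle|=|\mathbb E\langle\Delta,Q(\varphi-\chi)(\varepsilon)\rangle|\le\|\varphi-\chi\|_{L^2(p)}\sqrt{D\,\mathbb E\|\Delta\|^2}.$$
Take $\eta(h)=\inf_\chi\{C_\chi h^{1/4}+\|\varphi-\chi\|_{L^2(p)}\}$. ∎

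We can therefore subtract a multiple of $Q\varphi(\varepsilon)$ from the score in the van Trees argument [10].

**Proposition 2.** *Let $\mathcal J=\mathcal I-(d/D)(\mathcal I-\mathcal I_0)$. As $h\to0$, every mechanism satisfying (1) has*
$$R(f)\ge(1-o(1))\,\frac d{\mathcal J},$$
*uniformly over mechanisms and over $n$, $d$ and $D$.*

*Proof.* Write $R=R(f)$. We may assume $R\le d/\mathcal J\le d/\mathcal I_0$. Let the columns of $U$ be an orthonormal basis of $V$, and draw $\mu=U\theta$ with $\theta\sim N(0,N^2\mathrm{Id})$. The joint density $q(\theta,y)$ satisfies
$$\nabla_\theta q=\big(U^\top s(\varepsilon)-\theta/N^2\big)\,q .$$
Multiply coordinate $k$ by $(U^\top f(y)-\theta)_k$, integrate by parts in $\theta_k$, and sum over $k$. The boundary terms vanish because $p$ is bounded, and Cauchy–Schwarz justifies Fubini's theorem. This gives
$$d=\mathbb E\langle\Delta,\ Ps(\varepsilon)-\mu/N^2\rangle. \tag{4}$$

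Put $a=d/D$ and $\xi=Ps(\varepsilon)-aQ\varphi(\varepsilon)$. Since $\operatorname{tr}(PQ)=d$,
$$\mathbb E\|\xi\|^2=d\,\mathcal I-(2ad-a^2D)(\mathcal I-\mathcal I_0)=d\mathcal J .$$
By (4), Cauchy–Schwarz and Prop. 1,
$$d\le\sqrt{R\,d\mathcal J}+a\,\eta(h)(R+D)+\frac{\sqrt{Rd}}N .$$
Let $N\to\infty$. Since $a(R+D)\le d(1+1/\mathcal I_0)$, we get $\sqrt{R\mathcal J/d}\ge1-\eta(h)(1+1/\mathcal I_0)$. ∎

In the standard model $D=d$, so $\mathcal J=\mathcal I_0$: each label is worth only its sign. The sole design assumption is Huber's small-leverage condition [13].

We now turn to mechanisms that meet the bound. Let $\rho(t)=\max\{\tau t,(\tau-1)t\}$. For fixed $\lambda\ge0$ and $m\in V$, consider
$$f(y)=\arg\min_{v\in V}M_y(v),\qquad M_y(v)=\sum_i\rho(y_i-v_i)+\frac\lambda2\|v-m\|^2. \tag{5}$$
The minimizers form a nonempty compact set, and we select the lexicographically smallest one. For $\lambda=0$ this is quantile regression [15], and $f(y+v)=f(y)+v$ for all $v\in V$.

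**Proposition 3.** *Mechanism (5) is group strategyproof for every $\tau\in(0,1)$ and $\lambda\ge0$. More precisely, if $f=f(y)$ differs from $f'=f(y')$, then some $i$ with $y_i'\ne y_i$ has $f_i'>f_i\ge y_i$ or $f_i'<f_i\le y_i$.*

*Proof.* Let $v=f'-f\neq0$, and suppose there is no such $i$. Along the line $\theta\mapsto f+\theta v$, let $\alpha$ be the right derivative of $M_y$ at $0$, and let $\beta$ be the left derivative of $M_{y'}$ at $1$. Optimality gives $\alpha\ge0\ge\beta$.

We compare each agent's contributions to $\alpha$ and $\beta$.

- If $y_i'=y_i$, the first is at most the second by convexity.
- If $y_i'\ne y_i$ and $v_i>0$, then $f_i<y_i$. The first contribution is $-\tau v_i$, the smallest slope possible under any report.
- If $y_i'\ne y_i$ and $v_i<0$, then $f_i>y_i$. The first contribution is $(1-\tau)v_i$, again the smallest possible.
- If $v_i=0$, both are zero.

Hence $\alpha+\lambda\|v\|^2\le\beta$, which forces $\lambda=0$ and $\alpha=\beta=0$. The objectives are then piecewise linear. So for small $\theta>0$, the point $f+\theta v$ minimizes $M_y$ and $f'-\theta v$ minimizes $M_{y'}$. The tie-breaking rule makes both $v$ and $-v$ lexicographically positive, a contradiction. ∎

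The case $\tau=1/2$ is due to [8], and to [6] with a penalty. Section 3.1 of [6] reports a manipulation at $\tau=0.4$, which motivated its question about quantiles. Prop. 3 rules this out for exact minimizers with our tie-breaking rule. The last step of the proof also works when ties are broken by a strictly convex function, as in [6, 8].

For fixed $d$, the asymptotic variance of quantile regression is classical [15], and growing dimension is treated in [11]. We need the expected risk under weak design conditions, so we give a direct proof. Knight's identity [14] reads
$$\rho(t-z)-\rho(t)=-z\psi(t)+r(t,z),\qquad r(t,z)=(z-t)_+\mathbf 1\{t>0\}+(t-z)_+\mathbf 1\{t\le0\}.$$
Let $g(z)=\mathbb Er(\varepsilon_1,z)$. Then $g(0)=g'(0)=0$ and $g''=p$, so $g(z)\ge c\min(z^2,|z|)$. Define
$$L(v)=\sum_i\big(\rho(\varepsilon_i-v_i)-\rho(\varepsilon_i)\big),\qquad \Lambda(v)=\sum_ig(v_i).$$

**Lemma 3.** *If $h\to0$ and $v\in W$ is any random vector with $\mathbb E\|v\|^2=O(D)$, then*
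$$\mathbb EL(v)=-\mathbb E\langle\psi(\varepsilon),v\rangle+\mathbb E\Lambda(v)+o(D).$$

*Proof.* Fix $\delta>0$. Split $r$ into $r\mathbf 1\{|t|>\delta\}$ and $r\mathbf 1\{|t|\le\delta\}$, and center each part in $t$ for every fixed $z$. The first part vanishes for $|z|\le\delta$, so it contributes $o(D)$ by Lemma 2.

For the second part, let $\ell_i=\mathbf 1\{|\varepsilon_i|\le\delta\}$ and $\gamma^2=\mathbb E\ell_1$. We use a quadratic offset, as in [17]. By Lemma 1(2, 3), this part contributes in absolute value at most
$$\gamma\,\mathbb E\|v\|^2+\mathbb E\sup_{z\in W}\Big\{2\sum_i\sigma_i\ell_iz_i-\gamma\|z\|^2\Big\}=\gamma\big(\mathbb E\|v\|^2+D\big).$$
Finally, $\gamma\to0$ as $\delta\to0$. ∎

Call a sequence of random vectors *flat* if $\mathbb E\|v\|^2=O(d)$ and $\mathbb E\sum_iv_i^2\mathbf 1\{|v_i|>\delta\}=o(d)$ for every $\delta>0$. Sums of two flat vectors are flat, and so is any vector with $\mathbb E\|v\|^2=o(d)$.

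Linear statistics supply our other examples. Suppose $\xi$ has i.i.d. centered entries with a finite fourth moment. Suppose the squared row norms $b_i$ of a matrix $B$ satisfy $\sum_ib_i=O(d)$ and $\max_ib_i\to0$. Then $B\xi$ is flat, because $\mathbb E(B\xi)_i^4\le Cb_i^2$.

Since $p$ is bounded and continuous, every flat $v$ satisfies
$$\mathbb E\Lambda(v)=\frac{p_0}2\mathbb E\|v\|^2+o(d),\qquad \mathbb E\|g'(v)-p_0v\|^2=o(d). \tag{6}$$

For a single model we use the following measure of spread, of a kind familiar from robust regression [9]:
$$\kappa=\max_{|S|\le d}\ \max_{0\ne v\in V}\frac{\sum_{i\in S}v_i^2}{\|v\|^2}.$$
It satisfies $\max_iP_{ii}\le\kappa\le d\max_iP_{ii}$.

**Proposition 4.** *If $W=V$ and $\kappa\to0$, quantile regression has risk $(1+o(1))\,d/\mathcal I_0$.*

*Proof.* By equivariance we may take $\mu=0$, so that $\Delta$ minimizes $L$ over $V$. The first three steps show that $\Delta$ is flat.

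*Step 1: a norm bound.* Let $0\ne v\in V$, $H=\sum_i\min(v_i^2,|v_i|)$ and $k=d\lfloor1/(2\kappa)\rfloor$. For $\kappa\le1/2$ we have $k\ge d/(4\kappa)$. The $k$ largest coordinates in absolute value carry at most half of $\|v\|^2$. Every other coordinate has absolute value at most $\max(1,H/k)$. Thus $\|v\|^2\le2H\max(1,H/k)$, and
$$\|v\|^2\le C\big(\Lambda(v)+\kappa\Lambda(v)^2/d\big). \tag{7}$$

*Step 2: a tail bound.* Let $T_A=\{v\in V:\Lambda(v)\le A\}$. By (7), there is a constant $A_0\ge1$ such that, once $\kappa$ is small,
$$\sup_{v\in T_A}\|v\|\le\frac A{4\sqrt d}\qquad\text{for all }A\ge A_0d. \tag{8}$$
Fix such an $A$. If $\Lambda(\Delta)>A$, some $v$ on the segment $[0,\Delta]$ has $\Lambda(v)=A$. Convexity gives $L(v)\le0$, and hence
$$Z:=\sup_{v\in T_A}\big(\Lambda(v)-L(v)\big)\ge A .$$

Put $w(t,z)=\rho(t-z)-\rho(t)-\rho(-z)$. This function is 1-Lipschitz in each argument and vanishes when either argument is zero, so $|w(t,z)|\le\min(|t|,|z|)$. Moreover,
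$$\Lambda(v)-L(v)=\sum_i\big(\mathbb Ew(\varepsilon_i,v_i)-w(\varepsilon_i,v_i)\big).$$
Let $Z'=\sup_{T_A}\sum_i\sigma_iw(\varepsilon_i,v_i)$ and $\mathcal V=\sup_{T_A}\sum_i\min(\varepsilon_i^2,v_i^2)$. By Lemma 1(3), (8) and $\mathbb E\|P\sigma\|\le\sqrt d$, we have $\mathbb E[Z'\mid\varepsilon]\le A/4$. Apply Lemma 1(2) with $\Phi(x)=(x-A/2)_+^{24}$, and then Lemma 1(4) conditionally on $\varepsilon$. This gives
$$\mathbb P(Z\ge A)\le C\,\mathbb E(\mathcal V/A^2)^{12}.$$

Split the coordinates according to whether $|\varepsilon_i|\le A^{3/4}$. Using (8) and $v_i^2\le P_{ii}\|v\|^2$,
$$\frac{\mathcal V}{A^2}\le CA^{-1/4}+\frac1{16d}\min\Big\{1,\ \sum_iP_{ii}\mathbf 1\{|\varepsilon_i|>A^{3/4}\}\Big\}.$$
The last sum has mean at most $CdA^{-3}$, by the fourth moment assumption. We conclude that
$$\mathbb P(\Lambda(\Delta)>A)\le CA^{-3}\qquad(A\ge A_0d).$$

*Step 3: flatness.* By Step 2, $Y=\Lambda(\Delta)/d$ satisfies $\mathbb EY^2\le C$. By (7), $\|\Delta\|^2\le Cd(Y+\kappa Y^2)$, so $\mathbb E\|\Delta\|^2=O(d)$. At most $C_\delta Yd$ coordinates of $\Delta$ exceed $\delta$ in absolute value. Therefore
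$$\sum_i\Delta_i^2\mathbf 1\{|\Delta_i|>\delta\}\le\min\{1,\kappa(1+C_\delta Y)\}\,\|\Delta\|^2\le C'_\delta\,\kappa d\,(Y+Y^2).$$
The right side has mean $o(d)$.

*Step 4: the constant.* The vector $u=P\psi(\varepsilon)/p_0$ is flat, and $\langle\psi(\varepsilon),v\rangle=p_0\langle u,v\rangle$ for $v\in V$. Lemma 3 and (6) give
$$0\ge\mathbb EL(\Delta)-\mathbb EL(u)=\frac{p_0}2\,\mathbb E\|\Delta-u\|^2+o(d).$$
So $\mathbb E\|\Delta-u\|^2=o(d)$, and $\mathbb E\|u\|^2=d/\mathcal I_0$ finishes the proof. ∎

Prop. 2 leaves room for improvement when the output space is larger. Fix $K\ge2$ and partition the agents into folds $S_1,\dots,S_K$, each served by its own linear model. Then $W=\bigoplus_jV_j$, where $V_j$ is the restriction of $V$ to $S_j$.

Let $U_j$ consist of the rows of the orthonormal basis $U$ that lie in $S_j$. We call the folds *balanced* if $\max_j\|KU_j^\top U_j-\mathrm{Id}\|\to0$. By [18, Cor. 1.5], there is always a partition with
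$$\|U_j^\top U_j\|\le\big(K^{-1/2}+\max_i\sqrt{P_{ii}}\big)^2\qquad\text{for every }j.$$
These matrices sum to the identity, so balanced folds exist whenever $\max_iP_{ii}\to0$. In that case $D=Kd$ eventually, and $h\to0$.

**Proposition 5.** *Fix $K\ge2$. If $\max_iP_{ii}\to0$ and the folds are balanced, there are deterministic strategyproof mechanisms with risk*
$$(1+o(1))\,\frac{Kd}{\mathcal I_0+(K-1)\mathcal I}.$$

*Proof.* On fold $j$ we run (5) over $V_j$, with $\lambda=p_0(K-1)\mathcal I/\mathcal I_0$. The center $m_j$ is computed from the reports outside $S_j$. No agent affects her own fold's center, so Prop. 3 gives strategyproofness.

*Step 1: the centers.* We use a one-step estimator [2]. Approximate $s$ in $L^2(p)$ by a centered function $\tilde s$ that is a constant plus a smooth compactly supported function. As $\tilde s\to s$,
$$b:=\mathbb E\tilde s'(\varepsilon_1)=\mathbb E\tilde s(\varepsilon_1)s(\varepsilon_1)\to\mathcal I,\qquad \frac{\mathbb E\tilde s(\varepsilon_1)^2}{b^2}\to\frac1{\mathcal I}.$$
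Work on the coordinates outside $S_j$, and let $P'$ project onto the restriction of $V$ to them. Its largest diagonal entry tends to zero. Set
$$m^0=P'\big(y-(\mathbb E\varepsilon_1)\mathbf 1\big),\qquad m^1=m^0+P'\tilde s(y-m^0)/b .$$
Write $\bar\varepsilon=\varepsilon-\mathbb E\varepsilon$, $x=P'\bar\varepsilon$ and $\zeta_i=\tilde s'(\varepsilon_i)-b$. Taylor's formula gives
$$m^1-\mu=\frac1bP'\tilde s(\varepsilon)-\frac1bP'(\zeta_ix_i)_i+P'\big(O(x_i^2)\big)_i .$$

The last term has mean squared norm at most $C\sum_i(P'_{ii})^2=o(d)$. For the middle term, let $P'_i$ be column $i$ of $P'$ and expand
$$P'(\zeta_ix_i)_i=\sum_{i,l}\zeta_i\bar\varepsilon_lP'_{il}P'_i .$$
The part with $i=l$ has mean squared norm at most $C\sum_i(P'_{ii})^2$. Among the other terms, distinct unordered pairs $\{i,l\}$ are orthogonal in $L^2$. They contribute at most $C\sum_{i,l}(P'_{il})^2P'_{ii}=C\sum_i(P'_{ii})^2$. Both bounds are $o(d)$.

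Let $m_j$ be the predictions of the linear model $m^1$ on $S_j$, and put $e=m_j-\mu_{S_j}$. By balance, passing from the other folds to $S_j$ multiplies squared norms by $(1+o(1))/(K-1)$. The leading term of $e$ is a linear statistic with squared row norms $O(P_{ii})$. Thus $e$ is flat and independent of $\varepsilon_{S_j}$, and
$$\mathbb E\|e\|^2=(1+o(1))\,\frac d{K-1}\cdot\frac{\mathbb E\tilde s(\varepsilon_1)^2}{b^2}. \tag{9}$$

*Step 2: the fit.* Now restrict all vectors to $S_j$, and let $Q_j$ project onto $V_j$. The error $\Delta$ minimizes $L(v)+\frac\lambda2\|v-e\|^2$ over $V_j$, so its law does not depend on $\mu$. Comparing with $v=0$ and using $r\ge0$ gives $\|\Delta\|\le2\|Q_j\psi(\varepsilon)+\lambda e\|/\lambda$. Hence $\mathbb E\|\Delta\|^2=O(d)$. Define
$$u=\frac{Q_j\psi(\varepsilon)+\lambda e}{p_0+\lambda},\qquad \Psi(v)=-\langle\psi(\varepsilon),v\rangle+\Lambda(v)+\frac\lambda2\|v-e\|^2 .$$
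Lemma 3, applied in $V_j$, gives $\mathbb E\Psi(\Delta)\le\mathbb E\Psi(u)+o(d)$. Strong convexity and the definition of $u$ give
$$\Psi(\Delta)-\Psi(u)\ge\langle g'(u)-p_0u,\ \Delta-u\rangle+\frac\lambda2\|\Delta-u\|^2 .$$
Since $u$ is flat, (6) implies $\mathbb E\|\Delta-u\|^2=o(d)$. By independence,
$$\mathbb E\|u\|^2=\frac{d\,\tau(1-\tau)+\lambda^2\,\mathbb E\|e\|^2}{(p_0+\lambda)^2}.$$
Insert (9), and let $\tilde s\to s$ sufficiently slowly along the sequence of designs. The risk on each fold is then $(1+o(1))\,d/(\mathcal I_0+(K-1)\mathcal I)$. Sum over the $K$ folds. ∎

The upper and lower bounds now meet for every $K$.

**Corollary 1.** *Fix $K\ge1$. If $K=1$, assume $W=V$ and $\kappa\to0$. If $K\ge2$, assume balanced folds and $\max_iP_{ii}\to0$. Over all mechanisms that are strategyproof in expectation,*
$$\inf_fR(f)=(1+o(1))\,\frac{Kd}{\mathcal I_0+(K-1)\mathcal I}.$$
*Deterministic mechanisms attain this value. Without incentive constraints, the minimax risk is $(1+o(1))\,d/\mathcal I$.*

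*Proof.* Combine Prop. 2 at $D=Kd$ with Props. 3–5. Without incentives, (4) gives the lower bound $d/\mathcal I$. The one-step estimator above, applied to all agents, attains it. ∎

## 4 Examples

**Designs.** For fixed $d$, the condition $\kappa\to0$ is equivalent to $\max_iP_{ii}\to0$. For growing $d$, let $X$ have independent standard Gaussian entries. Each extreme singular value of an $m\times d$ Gaussian matrix with $m\ge d$ obeys its bound $\sqrt m\pm(\sqrt d+t)$ with probability at least $1-e^{-t^2/2}$ [7]. Applying this to $X$ and to all $\binom nd$ sets of $d$ rows gives
$$\kappa=O_{\mathbb P}\Big(\frac dn\log\frac{en}d\Big).$$
Cor. 1 therefore covers every $d=o(n)$. Any invertible feature covariance gives the same column space and the same conclusion.

**Results.** Table 1 evaluates the price of strategyproofness, which by Cor. 1 equals $K/(K-1+\mathcal I_0/\mathcal I)$.

| Noise | $\tau$ | $\mathcal I_0/\mathcal I$ | $K=1$ | $K=2$ | $K=5$ | $K=10$ |
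|---|---|---|---|---|---|---|
| Gaussian | $1/2$ | $2/\pi$ | 1.571 | 1.222 | 1.078 | 1.038 |
| Logistic | $1/2$ | $3/4$ | 1.333 | 1.143 | 1.053 | 1.026 |
| Laplace | $1/2$ | $1$ | 1 | 1 | 1 | 1 |
| Gumbel | $1/e$ | $1/(e-1)$ | 1.718 | 1.264 | 1.091 | 1.044 |

*Table 1. **A few models remove most of the price of strategyproofness.** Entries are limiting ratios of the strategyproof minimax risk to the unconstrained minimax risk. Each density has its mode at zero.*

**Practical Recommendation.** When one model must be published, use quantile regression at level $\tau$. It needs no other knowledge of the noise. When several models are acceptable and $p$ is known, shrink each fold's quantile regression toward an efficient fit from the other folds.

## 5 Conclusion

We determined the asymptotic minimax risk of strategyproof linear regression and showed that quantile regression is a truthful mechanism attaining it. The lower bound covers all randomized mechanisms for agents who minimize expected absolute error.

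Two regimes remain open. One is $d$ proportional to $n$, where leverage does not vanish. The other is the single-model upper bound for designs of growing dimension that have small leverage but whose $\kappa$ does not tend to zero.
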